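# Submodular + Concave on a Box

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of $F=G+C$ over $[0,1]^n$, where $G$ is DR-submodular and $C$ is concave. Both functions are non-negative and continuously differentiable, and each has its own value and gradient oracle. Following Mitra, Feldman and Karbasi, we seek a point $y$ with $F(y)\ge \alpha G(o)+\beta C(o)$ for every $o$, up to an error of $\varepsilon\max F$.

For monotone $G$ we determine all pairs $(\alpha,\beta)\in[0,1]^2$ attainable with polynomially many queries. The boundary is $\alpha=1-\beta^2/4$ for $\beta\le 2/e$, followed by the curve $(1-e^{-T},Te^{1-T})$ for $1\le T\le 2$. Hence the optimal approximation ratio is $0.826\ldots$, although each summand alone can be maximized to any accuracy.

For non-monotone $G$ the optimal ratio is $1/2$, and $\alpha=1/2$ can be attained together with $\beta=(2+\sqrt2)/4$. If the two terms must meet their guarantees separately, this $\beta$ is optimal, and beyond it the exact trade-off is $\alpha=4\beta(1-\beta)$. Our algorithms are deterministic. Our query lower bounds are exponential and hold for randomized algorithms.

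## 1 Introduction

Gradient information suffices to maximize a concave function. It also suffices to approximately maximize a non-negative DR-submodular function over a box. An objective that rewards diversity and also has a concave regularizer usually belongs to neither class, so one would like to know how much of the two guarantees survives addition.

Mitra, Feldman and Karbasi [13] began the study of such sums $F=G+C$ over convex bodies. Their guarantees have the form $F(y)\ge\alpha G(o)+\beta C(o)$, up to a small error. For non-negative $G$ and $C$, they obtain $(\alpha,\beta)=(1-1/e,1)$ when $G$ is monotone, and $(1/e,1/e)$ for general $G$ over down-closed bodies. They prove no lower bounds.

Under a constraint, some hardness is inherited from $G$ alone. To isolate the cost of the addition, we consider the unconstrained problem, in which the body is the whole box. There a monotone $G$ is maximized by the all-ones vector, and $C$ is maximized by convex optimization. Any hardness of their sum must come from the interaction between them.

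Two curves describe our results. With $\beta_0=(2+\sqrt2)/4\approx0.854$, let

$$
\alpha_{\rm mon}(\beta)=\begin{cases}1-\beta^2/4, & 0\le\beta\le 2/e,\\ 1-e^{-T}, & \beta=Te^{1-T},\ T\in[1,2],\end{cases}
\qquad
\alpha_{\rm gen}(\beta)=\begin{cases}1/2, & 0\le\beta\le\beta_0,\\ 4\beta(1-\beta), & \beta_0\le\beta\le1.\end{cases}
$$

All of the following contributions assume non-negative, continuously differentiable $G$ and $C$ on the box, with an oracle for each.

- **Monotone $G$.** A pair $(\alpha,\beta)$ is attainable with polynomially many queries if and only if $\alpha\le\alpha_{\rm mon}(\beta)$. The lower bound holds even for a known affine $C$. The optimal approximation ratio is therefore $0.826\ldots$. For comparison, the guarantee of [13] gives $1-1/e\approx0.632$, or $e/(e+1)\approx0.731$ if the all-ones vector is also tried.
- **General $G$.** Every pair $(\alpha_{\rm gen}(\beta),\beta)$ is attainable. This raises $(1/e,1/e)$ to $(1/2,\beta_0)$, whose first coefficient is optimal. For $\beta>1/2$ we prove that $\alpha\le2\sqrt{\beta(1-\beta)}$ is necessary. In particular, the coefficient $\beta=1$, which [13] achieves for monotone $G$, forces $\alpha=0$ for general $G$.
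- **Separate guarantees.** Suppose that a level for $C$ is prescribed, and that each term must meet its own guarantee. Then $\alpha_{\rm mon}$ and $\alpha_{\rm gen}$ are both exactly optimal, for every $\beta\in[0,1]$.

One range remains open. For the sum with general $G$ and $\beta_0<\beta<1$, our bounds do not match.

**Related Work.** Sviridenko, Vondrák and Ward [16] studied sums of a submodular set function and a linear function. Bodek and Feldman [3] and Qi [15] treated the unconstrained case. For a non-negative linear term, [3] shows that the double greedy algorithm of [4] achieves $(1/2,3/4)$. For a monotone function and a non-positive linear term, it shows that $(1-e^{-\beta},\beta)$ is optimal. After adding a constant, this is the discrete counterpart of our endpoint $\beta=1$. The same shift does not preserve guarantees with $\beta<1$. The bound $\alpha\le1/2$ is due to Feige, Mirrokni and Vondrák [6].

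Our algorithms use linearizations in the sense of Pedramfar and Aggarwal [14]. Aggarwal and Lu [2], Aggarwal and Du [1], and Chen et al. [5] used this approach for a single DR-submodular function over a down-closed body. We take from [1, 2] the comparison of secant slopes in Lemma 3.6. Sorting coordinates by their distance from $1/2$, and shrinking the domain to avoid a smoothness assumption, also appear in [1].

Double greedy is linearized in [18, Lemma 5.1] using the map $z\mapsto 1/4+z/2$; see also [19]. In our framework that map gives $(1/2,3/4)$, so the ratio $1/2$ by itself is a short step from their work. Lemma 3.8 is the measured continuous greedy analysis of [7], in the linearized form of [12]. Running that process beyond time $1$ is an idea of [7]. Filmus, Schwartz and Smal [8] prove the related ratio $1-(1-c)^{1/c}$ for a cardinality bound $cn$, and show that it is tight when $1/c$ is an integer.

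Our lower bounds use Vondrák's symmetry gap method [17], in the balanced form of Chen et al. [5]. The main new ingredients here are the two linearizations that meet these bounds. One composes measured greedy with double greedy (Lemma 3.9). The other is a double greedy whose weights grow during the run (Lemma 3.12).

## 2 Setting and Notation

Inequalities between vectors, the product $\odot$, the maximum $\vee$, the minimum $\wedge$, and scalar functions of vectors are all taken coordinate-wise. A continuously differentiable $G\colon[0,1]^n\to\mathbb R$ is *DR-submodular* if $\nabla G(x)\ge\nabla G(x')$ whenever $x\le x'$. We use three immediate consequences.

- $G$ is concave on every segment with comparable endpoints. In particular,
$$G(x')\le G(x)+\langle\nabla G(x),x'-x\rangle\qquad\text{if }x'\ge x\text{ or }x'\le x.\tag{1}$$
- Everywhere, $|\partial_iG|\le B_i(G):=\max\{|\partial_iG(\mathbf 0)|,|\partial_iG(\mathbf 1)|\}$.
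- Composing $G$ with an affine map whose linear part has non-negative entries preserves DR-submodularity.

Throughout, $G$ and $C$ are non-negative and continuously differentiable on $[0,1]^n$, $G$ is DR-submodular, and $C$ is concave. We write $F=G+C$ and $\mathrm{OPT}=\max F$. A query returns the value and gradient of $G$ or of $C$ at one point. Real arithmetic is exact. The letter $o$ denotes an arbitrary comparison point in the box.

**Definition 2.1.** A pair $(\alpha,\beta)\in[0,1]^2$ is *attainable* if, for every constant $\varepsilon>0$, some possibly randomized algorithm with $\mathrm{poly}(n)$ queries returns $y$ such that

$$\mathbb E[F(y)]\ge\alpha G(o)+\beta C(o)-\varepsilon\,\mathrm{OPT}\qquad\text{for all }o.$$

It is *separately attainable* if, for every constant $\varepsilon>0$, such an algorithm, given a level $\ell\in[0,\max C]$, returns with probability at least $1/2$ a point $y$ with

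$$C(y)\ge\beta\ell-\varepsilon\,\mathrm{OPT}\qquad\text{and}\qquad G(y)\ge\alpha\max_{o:\,C(o)\ge\ell}G(o)-\varepsilon\,\mathrm{OPT}.$$

The *optimal approximation ratio* is the largest $\alpha$ for which $(\alpha,\alpha)$ is attainable.

In [13] both functions are $L$-smooth, meaning that their gradients are $L$-Lipschitz. On the box, the guarantees there carry an error of order $\varepsilon Ln$. Our algorithms need neither smoothness nor this error, and our lower bounds allow both.

## 3 Main Algorithms and Results

Table 1 summarizes the results. All the positive ones come from a single ascent algorithm, described in Section 3.1. Sections 3.2 and 3.3 supply its subroutine for monotone and general $G$, respectively.

**Table 1.** Bounds on the box. The last column is proved in Section 4.

| $G$ | Guarantee | Possible | Impossible |
|---|---|---|---|
| monotone | sum or separate | $\alpha\le\alpha_{\rm mon}(\beta)$ | $\alpha>\alpha_{\rm mon}(\beta)$ |
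| general | separate | $\alpha\le\alpha_{\rm gen}(\beta)$ | $\alpha>\alpha_{\rm gen}(\beta)$ |
| general | sum, $\beta\le\beta_0$ | $\alpha\le1/2$ | $\alpha>1/2$ |
| general | sum, $\beta>\beta_0$ | $\alpha\le4\beta(1-\beta)$ | $\alpha>\min\{1/2,\,2\sqrt{\beta(1-\beta)}\}$ |

### 3.1 Linearized Ascent Algorithm

The algorithm maintains a point $z$ and converts it into a candidate $y$. The candidate must stay close enough to $z$ to preserve a fraction $\beta$ of $C$, and must move far enough to recover a fraction $\alpha$ of $G$.

**Definition 3.1.** An *$(\alpha,\beta)$-linearization* of $G$ at $z\in[0,1]^n$ is a pair of vectors $(y,g)$ such that

- (L1) $\beta z\le y\le\beta z+(1-\beta)\mathbf 1$;
- (L2) $|g_i|\le B_i(G)$ for all $i$;
- (L3) $G(y)\ge\alpha G(o)+\langle g,z-o\rangle$ for all $o\in[0,1]^n$.

An *$(\alpha,\beta)$-routine* receives $z$ and $\varepsilon$ and makes $O(n+\varepsilon^{-2})$ queries. It deterministically returns $y$ and a vector $\hat g$ with $\|\hat g-g\|_1\le2\varepsilon^2\|B(G)\|_1$, for some such pair $(y,g)$.

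Condition (L1) says that $y=\beta z+(1-\beta)w$ for some $w$ in the box. Hence $C(y)\ge\beta C(z)$ for every non-negative concave $C$. For $G$ there is a weaker analogue.

**Observation 3.2.** If $x,w\in[0,1]^n$, $\theta\in[0,1]$ and $y=\theta x+(1-\theta)w$, then $G(y)\ge\theta^2G(x)$.

*Proof.* We have $x\vee y=\theta x+(1-\theta)(x\vee w)$ and $y=\theta(x\vee y)+(1-\theta)(y\wedge w)$. Each identity combines two comparable points. Concavity on these segments and non-negativity give $G(y)\ge\theta G(x\vee y)\ge\theta^2G(x)$. ∎

Fix $\varepsilon\in(0,1/2)$. Let $\pi(x)=\varepsilon\mathbf 1+(1-2\varepsilon)x$, $\tilde G=G\circ\pi$ and $\tilde C=C\circ\pi$. These functions satisfy our standing assumptions, and $\tilde G$ is monotone if $G$ is.

**Observation 3.3.** We have $\tilde G\ge(1-2\varepsilon)^2G$ and $\tilde C\ge(1-2\varepsilon)C$. The gradients of $\tilde G$ and $\tilde C$ have $\ell_1$ norm at most $2\,\mathrm{OPT}/\varepsilon$. Consequently, $\|B(\tilde G)\|_1\le4\,\mathrm{OPT}/\varepsilon$.

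*Proof.* The first two bounds follow from Observation 3.2 and from concavity, with $w=\mathbf 1/2$.

Let $H\in\{G,C\}$ and $x\in[\varepsilon,1-\varepsilon]^n$, and let $S$ be the set of coordinates with $\partial_iH(x)>0$. By (1) or by concavity,

$$0\le H(x-\varepsilon\mathbf 1_S)\le \mathrm{OPT}-\varepsilon\sum_{i\in S}\partial_iH(x).$$

Raising the other coordinates by $\varepsilon$ bounds the negative partial derivatives in the same way. ∎

> **Algorithm 1: Linearized Ascent$(\varepsilon)$**
>
> 1. Let $z^0=\mathbf 0$ and $N=\lceil n/\varepsilon^4\rceil$.
> 2. For $t=0,\dots,N-1$:
>    - Obtain $(y^t,\hat g^t)$ from an $(\alpha,\beta)$-routine for $\tilde G$ at $z^t$.
>    - Let $d^t=\hat g^t+\beta\nabla\tilde C(z^t)$.
>    - Let $z^{t+1}$ be the projection of $z^t+\varepsilon^2d^t/\|d^t\|_2$ onto the box, or $z^t$ if $d^t=\mathbf 0$.
> 3. Return the point $\pi(y^t)$ with the largest value of $F$.

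**Lemma 3.4.** For every $o$, and however the vectors $d^t$ are chosen, some $t<N$ satisfies $\langle d^t,o-z^t\rangle\le\varepsilon^2\|d^t\|_2$.

*Proof.* Suppose not. Then every $d^t$ is non-zero. Projection does not increase the distance to $o$, so

$$\|z^{t+1}-o\|_2^2<\|z^t-o\|_2^2-2\varepsilon^4+\varepsilon^4 .$$

Summing gives $\|z^N-o\|_2^2<n-N\varepsilon^4\le0$, a contradiction. ∎

**Theorem 3.5.** Suppose that an $(\alpha,\beta)$-routine exists for all $G$, or for all monotone $G$. Then $(\alpha,\beta)$ is both attainable and separately attainable for that class, by deterministic algorithms with $O(n\varepsilon^{-4}(n+\varepsilon^{-2}))$ queries.

*Proof.* It suffices to obtain an error of $O(\varepsilon)\mathrm{OPT}$ and then rescale $\varepsilon$. By Observation 3.3, $\hat g^t$ and $\nabla\tilde C(z^t)$ have norm $O(\mathrm{OPT}/\varepsilon)$. By (L3), (L1) and concavity,

$$\tilde G(y^t)\ge\alpha\tilde G(o)-\langle\hat g^t,o-z^t\rangle-O(\varepsilon)\mathrm{OPT},\tag{2}$$

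$$\tilde C(y^t)\ge\beta\tilde C(z^t)\ge\beta\tilde C(o)-\beta\langle\nabla\tilde C(z^t),o-z^t\rangle.\tag{3}$$

Add (2) and (3) at the iteration given by Lemma 3.4. The two inner products sum to at most $\varepsilon^2\|d^t\|_2=O(\varepsilon)\mathrm{OPT}$. Observation 3.3 then shows that Algorithm 1 attains $(\alpha,\beta)$.

For the separate guarantee, call iteration $t$ *low* if

$$\tilde C(z^t)+\varepsilon^2\|\nabla\tilde C(z^t)\|_2<(1-2\varepsilon)\ell .$$

Use $d^t=\nabla\tilde C(z^t)$ in low iterations and $d^t=\hat g^t$ in the others, as in the classical switching subgradient method. Among the iterations that are not low, return the point $\pi(y^t)$ with the largest value of $G$. By the first inequality of (3), each such point has $C$-value at least $\beta\ell-O(\varepsilon)\mathrm{OPT}$.

Let $o$ maximize $G$ subject to $C(o)\ge\ell$. In a low iteration,

$$\langle d^t,o-z^t\rangle\ge\tilde C(o)-\tilde C(z^t)>\varepsilon^2\|d^t\|_2 .$$

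So the iteration given by Lemma 3.4 is not low. By (2), its point has $G$-value at least $\alpha G(o)-O(\varepsilon)\mathrm{OPT}$. ∎

### 3.2 Two-Phase Greedy Routine

This section handles monotone $G$. We begin with one step of double greedy, which does not need monotonicity and will be reused in Section 3.3.

Fix $o$. For $u\in[0,1]^i$ and $w\in[0,1]^n$, let $(u,w)$ be the vector that equals $u$ on the first $i$ coordinates and $w$ on the rest. For $\lambda,\mu\ge0$, define

$$\Phi_{\lambda,\mu}(u)=G(u,o)+\lambda\,G(u,\mathbf 1)+\mu\,G(u,\mathbf 0).$$

**Lemma 3.6.** Let $u\in[0,1]^{i-1}$ and $z_i\in[0,1]$, and suppose that $z_i(1-z_i)\le\lambda\mu$. Put $m=(z_i+\lambda)/(1+\lambda+\mu)$. Then

$$\Phi_{\lambda,\mu}(u,m)\ge\Phi_{\lambda,\mu}(u)+\gamma_i(z_i-o_i).$$

Here $\gamma_i$ is independent of $o$, satisfies $|\gamma_i|\le B_i(G)$, and can be computed with $O(1)$ queries.

*Proof.* Consider the three average slopes

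$$
\begin{aligned}
a&=\int_0^1\partial_iG(u,\,tm,\,\mathbf 0)\,dt,\\
h&=\int_0^1\partial_iG(u,\,tm+(1-t)o_i,\,o)\,dt,\\
b&=\int_0^1\partial_iG(u,\,tm+1-t,\,\mathbf 1)\,dt.
\end{aligned}
$$

DR-submodularity gives $a\ge h\ge b$. Each of $a$ and $b$ is a difference quotient of $G$, or a partial derivative if its interval is a single point. So $\gamma_i=(1-m)a+mb$ has the stated properties.

Since $m-o_i=m(1-o_i)-(1-m)o_i$,

$$
\begin{aligned}
\Phi_{\lambda,\mu}(u,m)-\Phi_{\lambda,\mu}(u)&=(m-o_i)h+\mu ma-\lambda(1-m)b\\
&\ge m(1-o_i)b-(1-m)o_ia+\mu ma-\lambda(1-m)b\\
&=\gamma_i(z_i-o_i)+[\mu m-(1-m)z_i]\,a-[\lambda(1-m)-m(1-z_i)]\,b.
\end{aligned}
$$

Both brackets equal $(\lambda\mu-z_i(1-z_i))/(1+\lambda+\mu)$, which is non-negative. The lemma follows because $a\ge b$. ∎

**Corollary 3.7.** Let $H$ be DR-submodular, $z\in[0,1]^n$ and $\tau\in[0,1]$. Put $m=(1-\tau)^2\mathbf 1+2\tau(1-\tau)z$. With $O(n)$ queries one can compute $\gamma$ such that $|\gamma_i|\le B_i(H)$ and, for all $o$,

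$$H(m)\ge(1-\tau)^2H(\mathbf 1)+\tau^2H(\mathbf 0)+2\tau(1-\tau)\big[H(o)+\langle\gamma,z-o\rangle\big].$$

*Proof.* For $\tau\in\{0,1\}$ take $\gamma=\mathbf 0$. Otherwise, let $\lambda=\frac{1-\tau}{2\tau}$ and $\mu=\frac{\tau}{2(1-\tau)}$. Then $\lambda\mu=1/4$ and $1+\lambda+\mu=\frac1{2\tau(1-\tau)}$. Apply Lemma 3.6 to $H$ for $i=1,\dots,n$, sum the inequalities, and multiply by $2\tau(1-\tau)$. ∎

The routine first runs measured greedy for time $T$, reaching a point $x$. It then applies Corollary 3.7 on the box between $x$ and $\mathbf 1$. The next lemma analyzes the first phase.

**Lemma 3.8.** Let $G$ be monotone and $T\ge0$. Put

$$x(t)=\mathbf 1-e^{-tz},\qquad w(t)=e^{-tz}\odot\nabla G(x(t)),\qquad \bar w=\int_0^Te^{t-T}w(t)\,dt.$$

Then $G(x(T))\ge(1-e^{-T})G(o)+\langle\bar w,z-o\rangle$ for all $o$.

*Proof.* By (1) and monotonicity,

$$\langle w(t),o\rangle\ge G\big(x(t)+(\mathbf 1-x(t))\odot o\big)-G(x(t))\ge G(o)-G(x(t)).$$

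Since $\frac{d}{dt}G(x(t))=\langle w(t),z\rangle$, we obtain

$$\frac{d}{dt}\big[e^tG(x(t))\big]\ge e^t\big[G(o)+\langle w(t),z-o\rangle\big].$$

Integrate over $[0,T]$ and use $G(\mathbf 0)\ge0$. ∎

**Lemma 3.9.** For every $\beta\in[0,1]$ there is an $(\alpha_{\rm mon}(\beta),\beta)$-routine for monotone $G$.

*Proof.* Choose the parameters as follows.

- If $\beta\le2/e$, let $\tau\in[0,1]$ solve $2\tau e^{-\tau}=\beta$, and let $T=2\tau$.
- If $\beta>2/e$, let $\tau=1$, and let $T\in[1,2]$ solve $Te^{1-T}=\beta$.

In both cases, $1-\tau^2e^{-T}=\alpha_{\rm mon}(\beta)$.

Let $x=x(T)$, and apply Corollary 3.7 to $H(v)=G(x+(\mathbf 1-x)\odot v)$. Monotonicity gives $H(\mathbf 1)\ge H(o)\ge G(o)$, and Lemma 3.8 bounds $H(\mathbf 0)=G(x)$. Thus $y'=x+(\mathbf 1-x)\odot m$ satisfies

$$G(y')\ge(1-\tau^2e^{-T})G(o)+\langle g,z-o\rangle,\qquad\text{where } g=\tau^2\bar w+2\tau(1-\tau)\gamma.$$

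Both $|\bar w_i|$ and $|\gamma_i|$ are at most $B_i(G)$, so (L2) holds.

The routine returns $y=\beta z+(1-\beta)\mathbf 1$, which satisfies (L1). By monotonicity, (L3) follows once we show that $y'\le y$. We have $1-y'_i=\psi(z_i)$, where

$$\psi(s)=e^{-Ts}\big[\tau^2+2\tau(1-\tau)(1-s)\big].$$

So we need $\psi(s)\ge\beta(1-s)$ on $[0,1]$. The function $\psi$ is convex there, because it is a product of two non-negative, non-increasing convex functions. The line $\beta(1-s)$ is tangent to it:

- If $\beta\le2/e$, then $\psi(1/2)=\tau e^{-\tau}=\beta/2$ and $\psi'(1/2)=-2\tau e^{-\tau}=-\beta$.
- If $\beta>2/e$, then at $s=1-1/T$ we have $\psi(s)=e^{1-T}=\beta(1-s)$ and $\psi'(s)=-\beta$.

It remains to approximate $\bar w$. Each $w_i(t)$ is non-increasing in $t$ and lies in $[0,B_i(G)]$. Divide $[0,T]$ into $\lceil\varepsilon^{-2}\rceil$ equal intervals, and replace $w$ on each interval by its value at the left endpoint. This changes $\bar w_i$ by at most $T\varepsilon^2B_i(G)\le2\varepsilon^2B_i(G)$. ∎

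Combining Lemma 3.9 with Theorem 3.5 gives the result of this section.

**Theorem 3.10.** For monotone $G$ and every $\beta\in[0,1]$, the pair $(\alpha_{\rm mon}(\beta),\beta)$ is attainable and separately attainable. The algorithms are deterministic and make $O(n\varepsilon^{-4}(n+\varepsilon^{-2}))$ queries.

### 3.3 Square-Root Double Greedy Routine

We now drop monotonicity. Corollary 3.7 with $\tau=1/2$ gives $\alpha=1/2$ at the point $\mathbf 1/4+z/2$. This moves a coordinate $z_i=0$ all the way to $1/4$, which limits $\beta$ to $3/4$.

Lemma 3.6 allows smaller weights for coordinates near $0$ or $1$. We therefore process those coordinates first and increase the weights gradually. Each increase creates slack, which we use to push the processed coordinates back toward the boundary.

Let $\sigma_i=\sqrt{z_i(1-z_i)}$, and order the coordinates so that $\sigma_1\le\dots\le\sigma_n\le1/2$. For $\sigma\in[0,1/2]$, define

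$$u_j(\sigma)=\begin{cases}\sqrt{z_j/(1+2\sigma)}, & z_j\le1/2,\\ 1-\sqrt{(1-z_j)/(1+2\sigma)}, & z_j>1/2,\end{cases}$$

and let $P_i(\sigma)=\Phi_{\sigma,\sigma}\big(u_1(\sigma),\dots,u_i(\sigma)\big)$.

**Lemma 3.11.** For every $0\le i\le n$, the function $P_i$ is non-decreasing on $[0,1/2]$.

*Proof.* Write $u=(u_1(\sigma),\dots,u_i(\sigma))$, $x^-=(u,\mathbf 0)$ and $x^+=(u,\mathbf 1)$. For $j\le i$, set $r^-_j=u_j$ if $z_j\le1/2$, and $r^+_j=1-u_j$ if $z_j>1/2$. Let all other entries of $r^-,r^+\in\mathbb R^n$ be zero.

Then $u_j'(\sigma)=(r_j^+-r_j^-)/(1+2\sigma)$ for $j\le i$. Hence

$$P_i'(\sigma)=G(x^+)+G(x^-)+\langle q,r^+-r^-\rangle,\qquad q=\frac{\nabla G(u,o)+\sigma\nabla G(x^+)+\sigma\nabla G(x^-)}{1+2\sigma}.$$

Since $x^-\le(u,o)\le x^+$, we have $\nabla G(x^+)\le q\le\nabla G(x^-)$. The vectors $r^\pm$ are non-negative, and both $x^++r^+$ and $x^--r^-$ lie in the box. By (1),

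$$
\begin{aligned}
P_i'(\sigma)&\ge\big[G(x^+)+\langle\nabla G(x^+),r^+\rangle\big]+\big[G(x^-)-\langle\nabla G(x^-),r^-\rangle\big]\\
&\ge G(x^++r^+)+G(x^--r^-)\ge0.
\end{aligned}
$$

∎

At the final weight $\sigma=1/2$, coordinate $j$ equals $\varphi(z_j)$, where

$$\varphi(s)=\begin{cases}\sqrt{s/2}, & s\le1/2,\\ 1-\sqrt{(1-s)/2}, & s\ge1/2.\end{cases}$$

**Lemma 3.12.** With $O(n)$ queries one can compute $\gamma$ such that $|\gamma_i|\le B_i(G)$ and

$$2G(\varphi(z))\ge G(o)+\langle\gamma,z-o\rangle\qquad\text{for all }o.$$

*Proof.* Since $1+2\sigma_i=(\sqrt{z_i}+\sqrt{1-z_i})^2$, both cases in the definition of $u_i$ give

$$u_i(\sigma_i)=\frac{\sqrt{z_i}}{\sqrt{z_i}+\sqrt{1-z_i}}=\frac{z_i+\sigma_i}{1+2\sigma_i}.$$

Lemma 3.6 with $\lambda=\mu=\sigma_i$ therefore yields

$$P_i(\sigma_i)\ge P_{i-1}(\sigma_i)+\gamma_i(z_i-o_i).$$

Put $\sigma_0=0$. By Lemma 3.11, $P_{i-1}(\sigma_i)\ge P_{i-1}(\sigma_{i-1})$ and $P_n(1/2)\ge P_n(\sigma_n)$. Chain these inequalities, and note that $P_0(0)=G(o)$ and $P_n(1/2)=2G(\varphi(z))$. ∎

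**Corollary 3.13.** For every $\beta\in[0,1]$ there is an $(\alpha_{\rm gen}(\beta),\beta)$-routine for general $G$.

*Proof.* Condition (L1) weakens as $\beta$ decreases, so we may assume that $\beta\ge\beta_0$. Let $\alpha=4\beta(1-\beta)\le1/2$ and $\theta=\sqrt{2\alpha}\le1$. We claim that

$$\theta\varphi(s)\le\beta s+1-\beta\qquad\text{for all }s\in[0,1].\tag{4}$$

For $s\le1/2$ the left side equals $2\sqrt{\beta s(1-\beta)}$, so (4) is the AM–GM inequality. On $[1/2,1]$ the left side is convex, and (4) holds at both endpoints. This proves the claim.

Applying (4) to $1-s$, and using $\varphi(1-s)=1-\varphi(s)$, also gives $\beta s\le\theta\varphi(s)+1-\theta$. Thus $y=\theta\varphi(z)\vee\beta z$ satisfies (L1) as well as

$$\theta\varphi(z)\le y\le\theta\varphi(z)+(1-\theta)\mathbf 1.$$

By Observation 3.2, $G(y)\ge\theta^2G(\varphi(z))=2\alpha G(\varphi(z))$. Lemma 3.12 now gives (L2) and (L3) with $g=\alpha\gamma$. ∎

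Theorem 3.5 turns this routine into an algorithm.

**Theorem 3.14.** For general $G$ and every $\beta\in[0,1]$, the pair $(\alpha_{\rm gen}(\beta),\beta)$ is attainable and separately attainable. The algorithms are deterministic and make $O(n\varepsilon^{-4}(n+\varepsilon^{-2}))$ queries.

## 4 Lower Bounds

Each lower bound starts from an explicit function of two or four variables. We first show how to hide such a function in high dimension.

### 4.1 Hiding a Balanced Function

This construction follows [5, 17]. We include the proof because we also need it to preserve monotonicity and to control smoothness.

Fix an integer $r\ge1$ and a rational $p\in(0,1)$. For $v=(a_1,b_1,\dots,a_r,b_r)\in[0,1]^{2r}$, let $s_j=pa_j+(1-p)b_j$ and $\Pi v=(s_1,s_1,\dots,s_r,s_r)$. Call a non-negative, twice continuously differentiable, DR-submodular function $J$ on $[0,1]^{2r}$ *balanced* if

$$(1-p)\,\partial_{a_j}J(v)=p\,\partial_{b_j}J(v)\qquad\text{for all }j\text{, whenever }v=\Pi v.$$

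Write $\bar J(s)=J(s_1,s_1,\dots,s_r,s_r)$.

Take $n$ such that $n/r$ and $pn/r$ are integers. Split the coordinates into $r$ known blocks of equal size. In each block, mark a uniformly random subset of $pn/r$ coordinates. For $x\in[0,1]^n$, let $v(x)$ list the means of $x$ over the marked and unmarked parts of each block. The corresponding vector $s(x)$ lists the block means, so it does not depend on the marks.

**Lemma 4.1.** Let $J$ be balanced and $\eta>0$. There are constants $K,\delta>0$ such that, for all large $n$ as above, the marks determine a function $G$ on $[0,1]^n$ with the following properties.

1. $G$ is non-negative, DR-submodular and $(K/n)$-smooth. It is monotone if $J$ is.
2. $|G(x)-J(v(x))|\le\eta$ for all $x$.
3. Any algorithm that makes at most $e^{\delta n}$ queries returns $y$ with $G(y)\le\bar J(s(y))+\eta$, except with probability $e^{-\delta n}$.

*Proof.* Let $\kappa\in(0,1)$ be small. In this proof, $O(\cdot)$ hides constants independent of $\kappa$ and $n$.

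Put $R=J-J\circ\Pi$ and $\xi(v)=\|v-\Pi v\|_2^2$. At $\Pi v$ the function $R$ vanishes, and by balance so does $\nabla R$. Taylor's theorem gives $|R|=O(\xi)$ and $\|\nabla R\|=O(\sqrt\xi)$.

Fix a smooth $h\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let

$$\chi=h\big(1+\kappa\ln(\xi/\kappa)\big),$$

with $\chi=0$ where $\xi=0$. Then $\chi=0$ for $\xi\le\xi_0:=\kappa e^{-1/\kappa}$, and $\chi=1$ for $\xi\ge\kappa$. The first derivatives of $\chi$ are $O(\kappa/\sqrt\xi)$, and its second derivatives are $O(\kappa/\xi)$.

The function

$$J_1=J\circ\Pi+\chi R=\chi J+(1-\chi)\,J\circ\Pi$$

is non-negative and within $O(\kappa)$ of $J$. By the product rule and the bounds above, entry by entry,

$$
\begin{aligned}
\nabla J_1&=\chi\nabla J+(1-\chi)\nabla(J\circ\Pi)+O(\kappa),\\
\nabla^2J_1&=\chi\nabla^2J+(1-\chi)\nabla^2(J\circ\Pi)+O(\kappa).
\end{aligned}
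$$

The Hessians of $J$ and $J\circ\Pi$ have non-positive entries. Their gradients are non-negative if $J$ is monotone.

To absorb the errors, let $S=\sum_js_j$ and $Q=S(4r-S)\ge0$. As a function of $v$, the first derivatives of $Q$ are bounded below by a positive constant, and its second derivatives are bounded above by a negative constant. Hence, for a large constant $K_0$ independent of $\kappa$, the function $\hat J=J_1+K_0\kappa Q$ is non-negative and DR-submodular, and it is monotone if $J$ is.

Set $G(x)=\hat J(v(x))$. Choose $\kappa$ so small that $|\hat J-J|\le\eta$ and $K_0\kappa Q\le\eta$. The linear map $x\mapsto v(x)$ has non-negative entries and operator norm $O(n^{-1/2})$. This proves properties 1 and 2.

On the relatively open set where $\xi(v(x))<\xi_0$, the function $G$ agrees in value and gradient with

$$G_0(x)=\bar J(s(x))+K_0\kappa\,Q(s(x)),$$

which does not depend on the marks. By Hoeffding's inequality for sampling without replacement [10], each fixed $x$ satisfies

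$$\Pr\big[|a_j-s_j|\ge t\big]\le2e^{-2t^2pn/r}.$$

Also, $b_j-s_j=-\frac{p}{1-p}(a_j-s_j)$. So there is $\delta>0$ such that $\Pr[\xi(v(x))\ge\xi_0]\le e^{-3\delta n}$ for all large $n$.

Fix the random bits of the algorithm and run it on $G_0$. Its queries and its output do not depend on the marks. By a union bound, all of them have $\xi<\xi_0$, except with probability $e^{-\delta n}$. In that event the run on $G$ is identical, and $G(y)=G_0(y)\le\bar J(s(y))+\eta$. ∎

**Corollary 4.2.** Let $J$ be balanced, let $v^*\in[0,1]^{2r}$ have block means $s^*$, and let $\Gamma$ be a non-negative concave polynomial on $[0,1]^r$.

(a) If $(\alpha,\beta)$ is attainable, then $\alpha J(v^*)+\beta\Gamma(s^*)\le\max_s\,[\bar J(s)+\Gamma(s)]$.

(b) If $(\alpha,\beta)$ is separately attainable, then $\alpha J(v^*)\le\max\{\bar J(s):\Gamma(s)\ge\beta\Gamma(s^*)\}$.

If $J$ is monotone, these conclusions already follow from the corresponding guarantee for monotone $G$. If one of the inequalities fails, then for some constant $\varepsilon>0$ the corresponding guarantee requires $e^{\Omega(n)}$ queries. This holds even for $L$-smooth instances with an additional error of $\varepsilon Ln$.

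*Proof.* Fix $\eta>0$ and take $G$ from Lemma 4.1. Let $C(x)=\Gamma(s(x))$, which reveals nothing about the marks. Let $o$ be a point with $v(o)=v^*$. Then $G(o)\ge J(v^*)-\eta$ and $C(o)=\Gamma(s^*)$. Both functions are $L$-smooth for an $L$ with $\mathrm{OPT}+Ln\le K'$, where $K'$ is independent of $n$ and $\varepsilon$.

Suppose that an algorithm with at most $e^{\delta n}$ queries meets the guarantee. In case (a), averaging over the marks gives

$$\alpha J(v^*)+\beta\Gamma(s^*)\le\max_s\,[\bar J(s)+\Gamma(s)]+2\eta+K'(\varepsilon+e^{-\delta n}).$$

In case (b), take $\ell=\Gamma(s^*)$. For large $n$, with positive probability the algorithm succeeds and the bound of Lemma 4.1(3) also holds. Hence some $s$ satisfies

$$\Gamma(s)\ge\beta\Gamma(s^*)-\varepsilon K'\qquad\text{and}\qquad\bar J(s)\ge\alpha J(v^*)-2\eta-\varepsilon K'.$$

If the claimed inequality fails, choose first $\eta$ and then $\varepsilon$ small enough. We obtain a contradiction for all large $n$, using compactness in case (b). ∎

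### 4.2 Monotone Objectives

**Lemma 4.3.** If $(\alpha,\beta)$ is attainable or separately attainable for monotone $G$ and affine $C$, then

$$\alpha\le1-\big(\beta(1-1/k)\big)^k\qquad\text{for every real }k\ge2.$$

*Proof.* By continuity we may assume that $k$ is rational. Take $r=1$, $p=1/k$, $\rho\in(0,1)$ and

$$J(a,b)=1-(1-\rho a)(1-\rho b)^{k-1}.$$

This function is smooth, non-negative and monotone on $[0,1]^2$. Its second derivatives are non-positive because $k\ge2$. When $a=b$ we have $\partial_bJ=(k-1)\partial_aJ$, so $J$ is balanced.

For $v^*=(1,0)$ we have $J(v^*)=\rho$ and $s^*=p$. Moreover, $\bar J(s)\le1-(1-s)^k$. Put $u^*=\beta(1-p)$.

For the sum, take $\Gamma(s)=M(1-s)$ with $M=k(u^*)^{k-1}$. The concave function $u\mapsto1-u^k+Mu$ is maximized at $u^*$. Corollary 4.2(a) therefore gives

$$\alpha\rho+Mu^*\le1-(u^*)^k+Mu^*.$$

For the separate guarantee, take $\Gamma(s)=1-s$. Corollary 4.2(b) gives $\alpha\rho\le1-(u^*)^k$ directly.

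In both cases the function $C$ used by the corollary is affine. Let $\rho\to1$. ∎

The best choice of $k$ decreases with $\beta$ and reaches $2$ at $\beta=2/e$. For $1<k<2$ the function $J$ is no longer DR-submodular. This is the source of the two branches of $\alpha_{\rm mon}$.

**Theorem 4.4.** For monotone $G$, a pair $(\alpha,\beta)\in[0,1]^2$ is attainable if and only if $\alpha\le\alpha_{\rm mon}(\beta)$. The same holds for separate attainability. Every other pair requires $e^{\Omega(n)}$ queries, even when $C$ is affine and known. The optimal approximation ratio is $1-e^{-T^*}=0.826\ldots$, where $T^*\approx1.751$ is the root of $e^T=1+eT$ in $[1,2]$.

*Proof.* Theorem 3.10 gives sufficiency. For necessity, apply Lemma 4.3 as follows.

- If $\beta\le2/e$, take $k=2$.
- If $\beta=Te^{1-T}$ with $T\in(1,2]$, take $k=T/(T-1)\ge2$. Then $\beta(1-1/k)=e^{1-T}$, whose $k$-th power is $e^{-T}$.
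- If $\beta=1$, let $k\to\infty$.

The query bound comes from Corollary 4.2. Finally, $\alpha_{\rm mon}$ is continuous and decreasing, so the optimal ratio is its fixed point. This point is given by $1-e^{-T}=Te^{1-T}$. ∎

### 4.3 Non-monotone Objectives

**Lemma 4.5.** Let $\beta>1/2$. If $(\alpha,\beta)$ is separately attainable for general $G$, then $\alpha\le4\beta(1-\beta)$. If it is attainable for general $G$, then $\alpha\le2\sqrt{\beta(1-\beta)}$.

*Proof.* Take $r=2$, a rational $p\in(0,1)$, and the directed cut function

$$J=a_1(1-a_2)+\frac{1-p}{p}\,b_1(1-b_2).$$

It is non-negative and DR-submodular, and differentiation shows that it is balanced. Put $u=(s_1+1-s_2)/2\in[0,1]$. Then

$$\bar J(s)=\frac{s_1(1-s_2)}p\le\frac{u^2}p.$$

At $v^*=(1,0,0,1)$ we have $J=1$ and $u=p$.

With $\Gamma=1-u$, Corollary 4.2(b) gives $\alpha\le(1-\beta+\beta p)^2/p$. Letting $p\to(1-\beta)/\beta$ proves the first claim.

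With $\Gamma=(1-u^2)/p$, we have $\bar J+\Gamma\le1/p$. Corollary 4.2(a) gives $\alpha\le(1-\beta)/p+\beta p$. Letting $p\to\sqrt{(1-\beta)/\beta}$ proves the second claim. ∎

**Theorem 4.6.** The following hold for general $G$ and $(\alpha,\beta)\in[0,1]^2$.

1. The pair is separately attainable if and only if $\alpha\le\alpha_{\rm gen}(\beta)$.
2. For $\beta\le\beta_0$, it is attainable if and only if $\alpha\le1/2$. In particular, the optimal approximation ratio is $1/2$.
3. For $\beta>\beta_0$, it is attainable if $\alpha\le4\beta(1-\beta)$, and it is not attainable if $\alpha>\min\{1/2,\,2\sqrt{\beta(1-\beta)}\}$.

Each excluded guarantee requires $e^{\Omega(n)}$ queries.

*Proof.* Theorem 3.14 gives the positive statements. For the bound $\alpha\le1/2$, use the cut example of [6]. Take $r=1$, $p=1/2$, $\Gamma=0$ and $J=a(1-b)+b(1-a)$. This function is balanced, with $J(1,0)=1$ and $\bar J\le1/2$. Both parts of Corollary 4.2 then give $\alpha\le1/2$. Lemma 4.5 gives the remaining bounds. ∎

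## 5 Conclusion

We have determined how far the guarantees of [13] can be improved on a box when $G$ is monotone, both summands are non-negative, and each has its own oracle. The pair $(1-1/e,1)$ is one endpoint of the optimal curve, and giving up part of the concave term raises the approximation ratio to $0.826\ldots$. For general $G$ we found the optimal ratio and the optimal separate guarantees. The trade-off for the sum remains open when $\beta_0<\beta<1$. In particular, the largest $\beta$ compatible with $\alpha=1/2$ lies between $(2+\sqrt2)/4$ and $(2+\sqrt3)/4$.
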